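# Belief propagation counts the linear extensions of sparse random partial orders to within a bounded factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cantwell and Moore conjectured that belief propagation gives the correct entropy per node for the linear extensions of a sparse random partial order. We prove this for every fixed mean degree, and show that the ratio of the true count to its Bethe estimate is in fact bounded in probability. This ratio converges in distribution, and is given asymptotically by an explicit product over short cycles. We also prove that the logarithm of the count is asymptotically normal. The proof starts from two facts valid on every finite directed acyclic graph: belief propagation converges to a unique fixed point, and the Bethe estimate is a weighted count of the linear extensions in which no weight exceeds one.

---

A consistent set of pairwise comparisons seldom determines a ranking. The rankings it allows are its linear extensions, and their number tells us how much is still unknown. This number is also the normalizing constant when we infer, say, the order in which the nodes of a network arrived. Computing it is #P-complete [1]. For $n$ objects it can be estimated in polynomial time by Monte Carlo methods [2], and to within a factor $e^{O(n)}$ by convex programming [3].

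Cantwell and Moore [4] proposed a lighter method, belief propagation for continuous spins. They conjectured that on sparse random partial orders its Bethe entropy is correct up to $o(n)$, and they assumed that the logarithm of the count is normally distributed. Here we (1) show that belief propagation converges on every partial order; (2) show that on sparse random ones its error is $O(1)$ in probability, and identify that error; (3) deduce the conjecture and prove asymptotic normality.

Let $G$ be a directed acyclic graph on $n$ nodes. We write $i\prec j$ if $(i,j)$ is an edge, and $i\sim j$ if there is an edge in either direction. Let $Z(G)$ be the volume of the polytope of all $x\in[0,1]^n$ with $x_i<x_j$ whenever $i\prec j$. The number of linear extensions is $n!\,Z$ [5].

A *message* $\mu_{j\to i}$ is a positive probability density on $(0,1)$, with distribution function $M_{j\to i}$. It acts on $i$ through the *factor* $F_{j\to i}$, equal to $M_{j\to i}$ if $j\prec i$ and to $1-M_{j\to i}$ if $j\succ i$. A sweep of belief propagation updates all messages at once by

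$$\mu_{j\to i}\propto\prod_{k\sim j,\;k\ne i}F_{k\to j}. \tag{1}$$

The marginals of a node and of an edge $i\prec j$ are

$$\mu_i=\frac1{z_i}\prod_{k\sim i}F_{k\to i},\qquad \mu_{ij}=\frac{\mu_{i\to j}(x_i)\,\mu_{j\to i}(x_j)\,\mathbf 1(x_i<x_j)}{z_{ij}}, \tag{2}$$

and their normalizing constants define the Bethe estimate

$$Z_B=\prod_i z_i\Big/\prod_{i\prec j}z_{ij}. \tag{3}$$

At a fixed point $\mu_i=\mu_{i\to j}F_{j\to i}/z_{ij}$, so that

$$\frac{\mu_{ij}(x_i,x_j)}{\mu_i(x_i)\mu_j(x_j)}=\frac{z_{ij}\,\mathbf 1(x_i<x_j)}{F_{j\to i}(x_i)F_{i\to j}(x_j)}. \tag{4}$$

Averaging the logarithms of Eqs. (2) and (4) shows that $\ln Z_B$ is the Bethe entropy $S_{\rm Bethe}$ of Ref. [4].

**Theorem 1.** *On every finite directed acyclic graph, belief propagation has a unique fixed point, and converges to it from any positive initial messages. At this fixed point*

$$n!\,Z_B=\sum_\pi e^{-R(\pi)}, \tag{5}$$

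*where the sum is over linear extensions and $R(\pi)\ge0$ is defined below Eq. (12). In particular $Z_B\le Z$.*

The *random order* of mean degree $\lambda$ is built from an Erdős–Rényi graph $H$ with edge probability $\lambda/n$. We give the nodes independent uniform labels in $[0,1]$ and orient each edge toward its larger label. Given the resulting $G$, the labels are uniform on its polytope, so their order is a uniformly random linear extension. For a cycle $C$ of $H$, define from the fixed point

$$\Lambda_C=\int\prod_{(i,j)\in C}\frac{\mu_{ij}(x_i,x_j)}{\mu_i(x_i)\mu_j(x_j)}\;\prod_{i\in C}\mu_i(x_i)\,\mathrm dx_i .$$

Our main result is the following.

**Theorem 2.** *For each $\lambda>0$ there are $c_1,c_2>0$ such that, for all $g\ge3$ and $0<\varepsilon<1$, the random order satisfies*

$$\limsup_{n\to\infty}\;\mathbb P\left(\Big|\ln\frac Z{Z_B}-\sum_{|C|\le g}\ln\Lambda_C\Big|>\varepsilon\right)\le\frac{c_1e^{-c_2g}}{\varepsilon}. \tag{6}$$

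*Moreover $Z/Z_B$ converges in distribution to a finite random variable $W\ge1$, and $\mathbb P(W>1)>0$.*

The error in the entropy per node is thus of order $1/n$, and this order cannot be improved.

Let $T$ be the Galton–Watson tree with root $o$ and Poisson($\lambda$) offspring, oriented by labels in the same way. We will see that Eq. (1) almost surely has a unique fixed point on $T$. Put

$$s_{\rm Bethe}(\lambda)=\mathbb E\Big[\ln z_o-\sum_{j\succ o}\ln z_{oj}\Big].$$

**Theorem 3.** *For the random order with any fixed $\lambda>0$, both $\frac1n\ln Z$ and $\frac1nS_{\rm Bethe}$ converge in $L^1$ to $s_{\rm Bethe}(\lambda)$. Moreover $(\ln Z-\mathbb E\ln Z)/\sqrt n$ converges in distribution to a centered normal variable of positive variance.*

Alon, Bollobás, Brightwell and Janson [6] proved normality when the edge probability is constant. The closest earlier work on sparse graphs is by Gamarnik and Ramanan [7]. They proved uniqueness for the continuous hardcore model on regular trees, and found the exponential growth rate of its volume on regular graphs of large girth. On bipartite graphs their polytope is that of a partial order of height two. Arguments from local convergence, there and in Ref. [8], give an error $o(n)$. A bounded Bethe error was obtained in Ref. [9] for independent sets of random cubic graphs, assuming a conjecture on cycle covers.

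The inequality $Z_B\le Z$ is due to Ruozzi [10] for attractive models. We need the exact identity (5), which gives a different proof for partial orders. The numbers $\Lambda_C-1$ are the single-cycle terms of the loop series of Chertkov and Chernyak [11]. In those terms, Theorem 2 says that the rest of the series is negligible beyond products of short cycles, however large $\lambda$ is.

We begin with the fixed points. Write $f\trianglelefteq h$ if $h/f$ is nondecreasing. Products preserve this order. For densities, $\mu\trianglelefteq\tilde\mu$ implies $M\trianglelefteq\tilde M$, $1-M\trianglelefteq1-\tilde M$, $M\ge\tilde M$, and $\|\mu-\tilde\mu\|_1=2\|M-\tilde M\|_\infty$. In particular a sweep preserves the order.

Let $a_j$ and $b_j$ count the directed paths that end and start at $j$, including the trivial one. Thus $a_j=1+\sum_{k\prec j}a_k$. For a density $\mu$ at $j$, either a message or a marginal, consider the properties

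$$\mu/x^{a_j-1}\ \text{is nonincreasing},\qquad \mu/(1-x)^{b_j-1}\ \text{is nondecreasing}. \tag{7}$$

If the messages from all $k\prec j$ have the first property, then each $M_{k\to j}/x^{a_k}$ is nonincreasing. The other factors at $j$ are always nonincreasing, so $j$ inherits the property. The second property is symmetric. Hence (7) holds, whatever the initial or boundary messages, once Eq. (1) has been applied along all directed paths that end or start at $j$. It implies

$$M\ge x^{a_j},\quad 1-M\ge(1-x)^{b_j},\quad x\mu\le a_jM,\quad (1-x)\mu\le b_j(1-M). \tag{8}$$

Consequently $\mu\le\max(a_j,b_j)$, $z_i\ge3^{-a_i-b_i}$, and $z_{ij}\ge2^{-a_i-b_j}$. The densities obeying (7) are positive, and form a compact set under locally uniform convergence.

On $T$ the expected number of directed paths of length $k$ ending at $o$ is $\lambda^k/(k+1)!$, so all $a_j,b_j$ are almost surely finite. Let $\mathcal M_D$ be the set of root marginals obtainable from the first $D$ levels of $T$, when the nodes at depth $D$ send arbitrary messages or are pinned to values compatible with the constraints.

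**Lemma 1.** *On a finite directed acyclic graph, and almost surely on $T$, belief propagation converges to a unique fixed point. On $T$ there are densities $\nu_t^\pm\to\mu_o$ such that, for each $t$ and all large $D$, every $\nu\in\mathcal M_D$ satisfies $\nu_t^-\trianglelefteq\nu\trianglelefteq\nu_t^+$. The same holds for each message into the root.*

*Proof.* Starting from $\mu_{j\to i}\propto x^{a_j-1}$, the iterates decrease to a fixed point $\mu^+$. Starting from $(1-x)^{b_j-1}$, they increase to a fixed point $\mu^-\trianglelefteq\mu^+$. By (7) these two sequences eventually enclose any other, so it suffices to show $\mu^+=\mu^-$.

At a fixed point put $J_{ij}=\mu_{i\to j}\mu_{j\to i}/z_{ij}$. Differentiating Eq. (2) gives a balance of forces,

$$\mu_i'=\sum_{k\prec i}J_{ki}-\sum_{k\succ i}J_{ik}. \tag{9}$$

Multiply by $\xi(x)=x(1-x)$ and integrate. The left side becomes $\int(2x-1)\mu_i$, and Eq. (8) gives $\int\xi J_{ki}\le a_k$. On a finite graph the right side sums to zero over $i$. On $T$ it has mean zero at the root, since $\mathbb Ea_o<\infty$ and $\mathbb E\sum_{k\sim o}f(o,k)=\mathbb E\sum_{k\sim o}f(k,o)$ for every nonnegative isomorphism-invariant $f$. This is the mass-transport principle [12].

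So the average spin is $1/2$ under both $\mu^+$ and $\mu^-$. Being ordered, their marginals must agree. Each ratio $F^+_{k\to i}/F^-_{k\to i}$ is nondecreasing and their product is constant, so each is constant, and the messages agree too. ∎

We will also need *fields* $\phi_i(x_i)$, which multiply the integrand of $Z$ and the products at $i$ in Eqs. (1) and (2). Our fields will be products of powers $F^s$ of fixed-point factors, with $0\le s\le1$. The bounds above persist with larger exponents.

Lemma 1 persists on finite graphs as well. In the coordinate $\ln\frac x{1-x}$ a message has density $\xi\mu$, and $\xi$ is log-concave. The distribution and survival functions of a log-concave density are log-concave [13]. Iterating from uniform messages therefore shows that every fixed-point factor is log-concave in this coordinate, which means that $\xi F'/F$ is nonincreasing. In the proof of Lemma 1, $2x-1$ is then replaced by $2x-1-\xi\phi_i'/\phi_i$, which is still bounded and strictly increasing. By uniqueness and compactness, the fixed point and $Z_B$ are continuous in the fields while the exponents stay bounded.

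Next we ask how $Z_B$ changes when a set of nodes $A$ is removed. Let $A^*$ be the graph induced on $A$, with the factors entering it as fields. For each edge $e$ between $A$ and its complement, let $u_e$ be its end outside $A$, and $\phi_e$ the factor that $u_e$ receives along it. For $s=(s_e)$ with $0\le s_e\le 1$, give $G-A$ the fields $\phi_e^{s_e}$. Let $\nu_e^s$ be the fixed-point marginal of $u_e$, divided by $\phi_e^{s_e}$ and normalized. Write $\nu[\phi]=\int\nu\phi$, so that $z_e=\nu_e^{\mathbf 1}[\phi_e]$.

**Lemma 2.** *Suppose $\nu_e^-\trianglelefteq\nu_e^s\trianglelefteq\nu_e^+$ for all $e$ and $s$. Then*

$$Z_B(G)=Z_B(G-A)\,Z_B(A^*)\prod_e\frac{\zeta_e}{z_e}, \tag{10}$$

*where $\zeta_e$ lies between $\nu_e^-[\phi_e]$ and $\nu_e^+[\phi_e]$.*

*Proof.* The fixed point of $G$ restricts to that of $A^*$, and to that of $G-A$ at $s=\mathbf 1$. By Eq. (3), it therefore suffices to raise the $s_e$ from 0 to 1 one at a time, and show that each multiplies the Bethe estimate of $G-A$ by a suitable $\zeta_e$.

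Fix $e$, write $s$ for $s_e$, and let $\mathcal B(s,\mathbf m)$ be the logarithm of Eq. (3) for messages $\mathbf m$. Consider a step from $s$ to $\tilde s>s$, with fixed points $\mathbf m$ and $\tilde{\mathbf m}$. First,

$$\mathcal B(\tilde s,\tilde{\mathbf m})-\mathcal B(s,\tilde{\mathbf m})=\ln\frac{\nu_e^{\tilde s}[\phi_e^{\tilde s}]}{\nu_e^{\tilde s}[\phi_e^{s}]}.$$

Since $\phi_e$ is monotone, this lies between the same expressions with $\nu_e^\pm$. Over a partition of $[0,1]$ these telescope to $\ln\nu_e^\pm[\phi_e]$.

Second, $\mathcal B(s,\cdot)$ is stationary at $\mathbf m$. Indeed, varying $\mu_{j\to i}$ changes both $\ln z_i$ and $\ln z_{ij}$ by $\int\mu_{i\to j}\,\delta F_{j\to i}/z_{ij}$ to first order. The normalizing constants are multilinear in the messages and bounded below, so $\mathcal B(s,\tilde{\mathbf m})-\mathcal B(s,\mathbf m)=O(\sum\|\delta\mu\|_1^2)$. Each message is monotone in $s$ in the order $\trianglelefteq$, whence

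$$\|\delta\mu\|_1^2=4\|\delta M\|_\infty^2\le8\int|\delta M|\,|\delta\mu|.$$

For each $x$, the increments $|\delta M(x)|$ sum to at most 1 over the partition, while $\max|\delta\mu(x)|\to0$ boundedly as it is refined. So these remainders vanish in the limit. ∎

*Proof of Theorem 1.* Lemma 1 gives convergence. Now let $A$ be a single source $v$, that is, a node with no incoming edge. Then $Z_B(A^*)=z_v$. All $\phi_e$ are increasing, so we may take $\nu_e^-=\nu_e^{\mathbf 0}$ and $\nu_e^+=\nu_e^{\mathbf 1}$. Lemma 2 shows that

$$r(G,v)=\ln\frac{z_v\,Z_B(G-v)}{Z_B(G)} \tag{11}$$

satisfies

$$0\le r(G,v)\le\sum_e\ln\frac{\nu_e^{\mathbf 1}[\phi_e]}{\nu_e^{\mathbf 0}[\phi_e]}. \tag{12}$$

For a linear extension $\pi$, let $G_v$ be the graph induced on $v$ and the nodes after it, and put $R(\pi)=\sum_vr(G_v,v)$.

Summing Eq. (9) shows that $\sum_i\mu_i(x)$ is constant, hence equal to $n$. Letting $x\to0$ gives $\sum_v1/z_v=n$, where the sum is over sources. We can therefore draw a linear extension by repeatedly removing a source $v$ of the current graph, with probability $1/z_v$ divided by the current number of nodes. By Eq. (11), this produces $\pi$ with probability $e^{-R(\pi)}/(n!\,Z_B)$. These probabilities sum to one, which is Eq. (5). ∎

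The right side of Eq. (12) measures how much of $v$'s influence returns to it around loops. To bound it we need influence along a path of length $\ell$ to decay faster than $\lambda^{-\ell}$. This will come from an elementary sum rule.

For any finite $G$, the vector field with components $\xi(x_i)$ is tangent to every facet of the polytope. By the divergence theorem, a uniform point of the polytope satisfies

$$\mathbb E\Big[\sum_i\xi(x_i)\,\partial_if+f\sum_i(1-2x_i)\Big]=0$$

for smooth $f$. Taking $f=1$ and $f=x_o$, for any node $o$, gives

$$\sum_j\operatorname{Cov}(x_o,x_j)=\tfrac12\,\mathbb E\,\xi(x_o)\le\tfrac18. \tag{13}$$

On a tree, the spins along a path form a Markov chain. Each step draws from a fixed density conditioned to lie above, or below, the previous spin, so it is stochastically increasing. The events $\{x_o>p\}$ and $\{x_j>q\}$ are thus positively correlated. Integrating over $p$ and $q$, all terms in Eq. (13) are nonnegative, and $K$-Lipschitz functions $f,h$ satisfy

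$$|\operatorname{Cov}(f(x_o),h(x_j))|\le K^2\operatorname{Cov}(x_o,x_j). \tag{14}$$

A *decorated path* is a path whose nodes are the roots of independent Poisson($\lambda$) trees, with all edges oriented by labels. Each side tree weights the spin at its root by its own root marginal. Let $\chi_\ell$ be the expected covariance of the end spins of a decorated path with $\ell$ edges, using the marginals given by Lemma 1.

Apply Eq. (13) to $T$ truncated at a large depth. By the Poisson property, the expected contribution of level $\ell$ is $\lambda^\ell$ times the expected covariance on a decorated path with truncated side trees. Removing the truncation by Lemma 1 gives

$$\sum_\ell\lambda^\ell\chi_\ell\le\tfrac18. \tag{15}$$

Covariances do not multiply along paths, so we convert Eq. (15) into a bound that does. The Hilbert distance between positive functions is $d(f,h)=\sup\ln(f/h)-\inf\ln(f/h)$. Multiplying both by a positive function preserves it, and integrating against a nonnegative kernel does not increase it. For a kernel $\kappa$ let

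$$\Gamma=\sup\ln\frac{\kappa(p,q)\,\kappa(\tilde p,\tilde q)}{\kappa(p,\tilde q)\,\kappa(\tilde p,q)},$$

with $\Gamma=\infty$ if $\kappa$ has zeros. Birkhoff's theorem [14] says that the images of $f$ and $h$ under $\kappa$ are at distance at most $\Gamma$, and at most $\tanh(\Gamma/4)\,d(f,h)$.

A *block* is a decorated path with $L$ nodes. Integrating out its interior spins leaves a kernel between its two end spins. Let $\omega_{L,D}$ be the supremum of $\min(1,\Gamma)$ when each side tree may supply any density in its set $\mathcal M_D$. This depends only on the first $D$ levels of the side trees.

**Lemma 3.** *For every $\lambda\ge0$ there are $L$ and $D$ with $\lambda^L\,\mathbb E\,\omega_{L,D}<1/3$.*

*Proof.* Take $L=2mN$ and divide the block into $N$ stretches of $2m$ nodes. Call a stretch *good* if its two middle nodes have $a,b\le K$, and no directed path joins either of them to an end of the stretch. This depends only on the stretch and its side trees, so different stretches are independent. As $K\to\infty$ the probability of being bad tends to at most $4/m!$. Fix $m$ and $K$ so that $\lambda^{2m}\,\mathbb P(\text{bad})\le1/2$.

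Suppose at least two stretches are good. Cut the middle edges of the first and last of them, leaving an inner decorated path with ends $u$ and $w$. For any choice of side densities, the kernel has the form

$$\kappa(p,q)=\alpha(p)\,\beta(q)\,\langle f_p(x_u)\,h_q(x_w)\rangle .$$

Here $\langle\cdot\rangle$ is the average on the inner path alone. The functions $f_p,h_q$ are the factors crossing the cut edges when the ends of the block are pinned at $p,q$.

For large $D$, the directed paths at the middle nodes reach neither the pinned ends nor depth $D$. Then Eq. (8) shows, uniformly in $p$, $q$ and the side densities, that $f_p,h_q$ are $K$-Lipschitz and that $\langle f_p\rangle,\langle h_q\rangle\ge4^{-K}$. By Eq. (14),

$$\left|\frac{\langle f_ph_q\rangle}{\langle f_p\rangle\langle h_q\rangle}-1\right|\le\delta:=K^216^K\operatorname{Cov}(x_u,x_w).$$

Hence $\min(1,\Gamma)\le8\delta$. As $D\to\infty$, Lemma 1 shows that this covariance converges, uniformly over the side densities, to the covariance used to define $\chi_\ell$.

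Suppose there are $i$ bad stretches before the first good one and $j$ after the last. The inner path has $\ell=2m(N-i-j-1)-1$ edges and is independent of those bad stretches. Bounding the indicators of the two good stretches by one, we get

$$\limsup_{D\to\infty}\lambda^L\,\mathbb E\,\omega_{L,D}\le 8K^216^K\lambda^{2m+1}\!\!\sum_{i+j\le N-2}\!\!2^{-i-j}\lambda^\ell\chi_\ell\;+\;N\lambda^{2m}2^{1-N}.$$

The last term covers the case of at most one good stretch. By Eq. (15) the right side tends to zero as $N\to\infty$. ∎

We now return to the random order. Let $A$ be the set of nodes on cycles of $H$ of length at most $g$, and let $G'=G-A$.

**Lemma 4.** *There are $c_2,c_3>0$, depending only on $\lambda$, such that*

$$\limsup_{n\to\infty}\mathbb E\left[1-\frac{Z_B(G')}{Z(G')}\right]\le c_3e^{-c_2g}.$$

*Proof.* The set $A$ does not depend on the labels. So, given $G'$, their order is still a uniform linear extension of it. By Eq. (5), the expectation is at most $\sum_v\mathbb E\min(1,r_v)$, where $r_v=r(G'_v,v)$ and we set $r_v=0$ for $v\in A$.

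Fix $v$ and its label $y$, and put $\lambda_y=\lambda(1-y)$. Since $\mathbb E\,\omega_{L,D}$ is continuous in the mean degree, finitely many pairs $(L,D)$ from Lemma 3 cover all $\lambda_y\in[0,\lambda]$. Take such a pair. Choose $\eta\in(0,1)$, depending only on $\lambda$, so that $\lambda_y^L(\mathbb E\,\omega_{L,D}+\eta)\le2/5$ at mean degree $\lambda_y$.

As in Weitz's construction [15], unroll Eq. (1) along the self-avoiding paths from $v$ in $G'_v$. Stop a path when its last node is adjacent to an earlier node other than its predecessor, or when its length reaches $t=\lceil\ln^2n\rceil$. The densities $\nu_e^{\mathbf 0}$ and $\nu_e^{\mathbf 1}$ in Eq. (12) are outputs of the same finite tree recursion, and only the inputs at the stopped paths differ. Equation (12) gives $r_v\le\sum_ed(\nu_e^{\mathbf 0},\nu_e^{\mathbf 1})$. Changing the inputs one at a time,

$$\min(1,r_v)\le\sum_{\gamma\ \rm stopped}\min(1,d_\gamma), \tag{16}$$

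where $d_\gamma$ is the Hilbert distance by which the output moves when we change the input at $\gamma$.

Fix a candidate path $\gamma$ of length $\ell\le t$. Condition on its edges being present, on its labels after $v$ exceeding $y$, and on its closing edge if it has one. Omit $v$ and the last $D$ nodes, and divide the rest into $B\ge(\ell-D)/L-1$ disjoint blocks of $L$ nodes.

For each block in turn, reveal its labels and search $H$ breadth-first from its nodes to depth $D+g$. Query only pairs that join the current node to an undiscovered node off $\gamma$, and abort the search if it finds more than $\ln n$ nodes. Given the earlier searches, the result is within $o(1)$ of a Poisson forest in total variation. The part reached through labels above $y$ is then a decorated path of mean degree $\lambda_y$. Give the block the weight $\omega_{L,D}+\eta$ of this decorated path, or weight 1 if the search aborted. For large $n$, the conditional mean of the weight is at most $\frac12\lambda_y^{-L}$.

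Call an edge *surplus* if it joins nodes of $\gamma$ or of these forests but belongs to neither. Suppose a block's search did not abort and no surplus edge touches its forest. Then its side trees are induced to depth $D+g$, so none of their non-root nodes up to depth $D$ lies in $A$. If $\gamma$ is a stopped path, these side trees therefore appear in the recursion intact to depth $D$, and supply densities in $\mathcal M_D$. The block's kernel thus has $\min(1,\Gamma)\le\omega_{L,D}$.

Now follow the perturbation back toward $v$. The first block with $\Gamma<1$ reduces its size to at most $\Gamma$, and each later block multiplies it by at most $\tanh(\Gamma/4)\le\min(1,\Gamma)$. A surplus edge touches at most two blocks. So if there are $S$ surplus edges, $\min(1,d_\gamma)$ is at most $\eta^{-2S}$ times the product of the weights.

Apart from the closing edge, surplus edges can occur only among $O(\ln^6n)$ unqueried pairs, independently with probability $\lambda/n$. The conditional mean of $\eta^{-2S}$ is therefore at most $\eta^{-2}+o(1)$.

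The expected number of paths of length $\ell$ is at most $\lambda_y^\ell$. A closing edge costs a further factor of at most $\ell\lambda/n$, and requires $\ell\ge g$. Hence, with $c$ depending only on $\lambda$,

$$\mathbb E\min(1,r_v)\le\frac cn\sum_{\ell\ge g}\ell\,2^{-\ell/L}+c\,2^{-t/L},$$

where now $L$ is the largest block length used. The last term is $o(1/n)$, and summing over $v$ proves the lemma. ∎

It remains to put the short cycles back. We use the standard description of their neighborhoods [16]. The numbers of cycles of lengths $k=3,\dots,g$ converge to independent Poisson variables of means $\lambda^k/2k$. With high probability these cycles are chordless and far apart, and to any fixed depth their nodes carry asymptotically independent Poisson trees.

*Proof of Theorem 2.* Fix $g$. The number of edges $e$ leaving $A$ is bounded in probability, as are the numbers $a,b$ at their ends. For fixed $D$, the balls of radius $D$ about the nodes $u_e$ in $G'$ are disjoint trees with high probability. So each $\nu_e^s$ in Lemma 2 lies in the set $\mathcal M_D$ of its tree. Taking $D$ large, Lemmas 1 and 2 and the lower bound on $z_e$ give

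$$Z_B(G)=(1+o_{\mathbb P}(1))\,Z_B(G')\,Z_B(A^*).$$

Similarly, $Z(G)/Z(G')$ is the mean volume available to the spins of $A$, given a uniform point of the polytope of $G'$. Condition on all spins outside the interiors of the balls. The spins $x_{u_e}$ become independent, with densities in $\mathcal M_D$. The conditional mean volume is then $Z(A^*)$, with these densities in place of the entering messages. That expression is Lipschitz in each density in $L^1$, and $1/Z(A^*)$ is bounded in probability by Eq. (8). Hence

$$Z(G)=(1+o_{\mathbb P}(1))\,Z(G')\,Z(A^*).$$

Equations (2)–(4) give $Z(A^*)/Z_B(A^*)=\prod_{|C|\le g}\Lambda_C$. Lemma 4 and Markov's inequality now yield Eq. (6).

Each $\Lambda_C$ is the ratio $Z/Z_B$ for a cycle with fields, and is continuous in those fields. By Lemma 1, the cycle counts and the $\Lambda_C$ converge jointly in distribution. Let $W_g$ be the limit of the product over $|C|\le g$. Truncating the side trees and applying Theorem 1 shows that each limiting $\Lambda_C$ is at least 1. So $W_g$ increases to a limit $W$. By Eq. (6), $W$ is finite and $Z/Z_B\to W$ in distribution.

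With positive probability the limiting cycles include the four-cycle $1,2\prec3,4$ with no side branches. There $Z=4/4!$, and the messages are $\frac\pi2\cos\frac{\pi x}2$ from the sources and $\frac\pi2\sin\frac{\pi x}2$ from the sinks. This gives $z_i=1/2$, $z_{ij}=\pi/4$ and $\Lambda_C=\pi^4/96>1$. ∎

Finally, we turn to the entropy per node and its fluctuations.

*Proof of Theorem 3.* Write $\ln Z_B=\sum_iX_i$, where $X_i=\ln z_i-\sum_{j\succ i}\ln z_{ij}$. By Lemma 1 and local convergence, the values of $X$ at two random nodes converge in distribution to independent copies of $X_o$ on $T$.

The bounds after Eq. (8) give $|X_i|=O(a_ib_i)$, and $a_ib_i$ counts the directed paths through $i$. Paths of length $k$ contribute at most $\lambda^k/k!$ to its mean, with equality on $T$. So $a_ib_i$ converges in distribution and its mean converges too, which makes it uniformly integrable. Thus $\frac1n\ln Z_B\to s_{\rm Bethe}$ in $L^1$. Theorem 2 and the bounds $\ln Z_B\le\ln Z\le0$ give the same for $\ln Z$.

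For normality we use a martingale whose increments are nearly local, as in Ref. [17]. Number the nodes in order of their labels, put $p=\lambda/n$, and reveal the pairs $e=(i,j)$, $i<j$, in lexicographic order. Let $w_e=Z(G+e)/Z(G-e)$. The martingale increments of $\ln Z$ are $(\mathbf 1_{e\in G}-p)Y_e$, where $Y_e$ is the conditional mean of $\ln w_e$ given the earlier pairs.

For a uniformly random pair, $w_e$ is the posterior probability of its true orientation given the other comparisons. Averaging over $e$,

$$\mathbb E\ln^4w_e\le\max_{0<w<1}\big[w\ln^4w+(1-w)\ln^4(1-w)\big]<\infty. \tag{17}$$

So the fourth moments of the increments sum to $O(n)$. By the martingale central limit theorem [18], it suffices to show that $V_n=\frac{p(1-p)}n\sum_eY_e^2$ converges in probability to a positive constant.

Let $w_e^{(D)}$ be the same posterior probability, computed from the balls of radius $D$ about $i$ and $j$ in $G-e$. It also obeys Eq. (17). Put $\psi_e=\max(\ln w_e^{(D)},-D)$. Conditioning on the spins at distance $D$ and using Lemma 1, we find that $\ln w_e-\psi_e\to0$ in mean square for a random $e$, as $n\to\infty$ and then $D\to\infty$. It is therefore enough to prove convergence of $V_n$ with $\psi_e$ in place of $\ln w_e$.

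After this replacement, $Y_e^2$ is the conditional mean of $\psi_e(G^1)\psi_e(G^2)$, where $G^1,G^2$ independently resample the pairs from $e$ onward. This is a bounded function of a fixed-radius neighborhood of $e$ in $G^1\cup G^2$. That neighborhood converges to a multitype branching process whenever $(i/n,j/n)$ converges, so $\mathbb EV_n$ converges. For two random pairs the explorations are disjoint with high probability, so $\operatorname{Var}V_n\to0$.

The limit is positive because $\ln w_e\le0$ always, while $w_e=1/2$ when $i$ and $j$ are isolated in $G-e$. That event has probability tending to $e^{-2\lambda}$. ∎

To summarize, belief propagation for linear extensions has a unique fixed point on every partial order, and its Bethe estimate counts each linear extension with a weight reduced by feedback around loops. A sum rule limits the total influence of each node. On random orders of any fixed mean degree, this makes the feedback from long loops negligible, and the short ones leave only a bounded, explicit correction. These results concern noiseless comparisons and the exact fixed point. We have not bounded the number of sweeps needed to approach it, or the error from approximating messages by low-degree polynomials.

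---

[1] G. Brightwell and P. Winkler, Counting linear extensions, *Order* **8**, 225 (1991).

[2] M. Dyer, A. Frieze, and R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38**, 1 (1991).

[3] J. Kahn and J. H. Kim, Entropy and sorting, *J. Comput. Syst. Sci.* **51**, 390 (1995).

[4] G. T. Cantwell and C. Moore, Belief propagation for permutations, rankings, and partial orders, arXiv:2110.00513 (2021).

[5] R. P. Stanley, Two poset polytopes, *Discrete Comput. Geom.* **1**, 9 (1986).

[6] N. Alon, B. Bollobás, G. Brightwell, and S. Janson, Linear extensions of a random partial order, *Ann. Appl. Probab.* **4**, 108 (1994).

[7] D. Gamarnik and K. Ramanan, Uniqueness of Gibbs measures for continuous hardcore models, *Ann. Probab.* **47**, 1949 (2019).

[8] A. Dembo and A. Montanari, Ising models on locally tree-like graphs, *Ann. Appl. Probab.* **20**, 565 (2010).

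[9] V. Chandrasekaran, M. Chertkov, D. Gamarnik, D. Shah, and J. Shin, Counting independent sets using the Bethe approximation, *SIAM J. Discrete Math.* **25**, 1012 (2011).

[10] N. Ruozzi, The Bethe partition function of log-supermodular graphical models, *Proc. NIPS* (2012); A lower bound on the partition function of attractive graphical models in the continuous case, *Proc. AISTATS* (2017).

[11] M. Chertkov and V. Y. Chernyak, Loop series for discrete statistical models on graphs, *J. Stat. Mech.* P06009 (2006).

[12] D. Aldous and R. Lyons, Processes on unimodular random networks, *Electron. J. Probab.* **12**, 1454 (2007).

[13] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**, 335 (1973).

[14] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* **85**, 219 (1957).

[15] D. Weitz, Counting independent sets up to the tree threshold, *Proc. STOC*, 140 (2006).

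[16] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs* (Wiley, 2000).

[17] M. D. Penrose, A central limit theorem with applications to percolation, epidemics and Boolean models, *Ann. Probab.* **29**, 1515 (2001).

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application* (Academic Press, 1980), Corollary 3.1.
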